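# Non-local Allen-Cahn systems: Bounded multipliers and optimal regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Allen-Cahn variational inequality for $N$ phases with multi-obstacle potential and prescribed positive volumes. On every bounded domain and for all measurable initial phase distributions, the solution and its Lagrange multipliers exist and are unique. The multipliers are bounded independently of the domain, the volumes and the initial data. For the standard potential, our bound on the oscillation of the non-local multiplier is best possible.

For positive times the time derivative and the second space derivatives of the solution are bounded, locally in any domain and up to the boundary in $C^{2,\alpha}$ domains and boxes. This regularity is optimal, and the constants grow at most like $(\log N)^2$.

Without volume constraints, a monotone reformulation removes the logarithms from the interior estimate. It also gives global convergence of the primal-dual active set method, under a time step restriction, if the stiffness matrix has non-positive off-diagonal entries.

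**Key words:** Allen-Cahn systems, non-local constraints, Lagrange multipliers, optimal regularity, switching systems, primal-dual active set method.

**AMS subject classification.** 35K55, 35K86, 35B65, 35R35, 65K15

## 1 Introduction

Phase field models describe $N\ge2$ phases in a bounded connected open set $\Omega\subset\mathbb R^d$ by the vector $u$ of their local fractions. Typical applications are grain growth and clusters of soap bubbles, where $N$ may be large. The vector $u$ takes values in the Gibbs simplex $G$, whose tangent space we denote by $S$:
$$G=\{\xi\in\mathbb R^N:\xi\ge0,\ \xi\cdot\mathbf 1=1\},\qquad S=\{\xi\in\mathbb R^N:\xi\cdot\mathbf 1=0\},\qquad \mathbf 1=(1,\dots,1)^T.$$
For the multi-obstacle potential the energy is
$$E(u)=\int_\Omega\Big(\frac{\gamma\varepsilon}2|\nabla u|^2-\frac{\gamma}{2\varepsilon}u\cdot Au\Big)dx,$$
where $A=(a_{ij})$ is a constant symmetric matrix. The standard choice for $A$ is the identity.

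We consider the flow $\varepsilon\partial_tu=-\operatorname{grad}_{L^2}E(u)$ among $G$-valued functions with prescribed mean. Writing $t$ for $\gamma t$ and $A$ for $\varepsilon^{-2}A$, we may take $\varepsilon=\gamma=1$. The problem then reads as follows.

$(\mathbf P_m)$ *Given a measurable $u_0:\Omega\to G$ whose mean $m$ has positive components, find $u$, $\mu$, $\Lambda$ and $\lambda=\lambda(t)\in S$ such that $u(0)=u_0$, $u$ satisfies the homogeneous Neumann condition, and*
$$\partial_tu-\Delta u=Au+\mu+\Lambda\mathbf 1+\lambda,\qquad u\in G,\quad\mu\ge0,\quad\mu\cdot u=0,\tag{1}$$
$$\frac1{|\Omega|}\int_\Omega u\,dx=m.\tag{2}$$

Blank, Garcke, Sarbu and Styles [3, Theorem 2.2] proved that $(\mathbf P_m)$ has a unique solution if $u_0\in H^1$ and $\Omega$ is convex or of class $C^{1,1}$. Their multipliers, as well as $\partial_tu$ and $D^2u$, lie in $L^2$.

More is known for related systems without volume constraints. Rodrigues and Santos [13] expressed the multipliers through characteristic functions and obtained $W^{2,1}_p$ regularity for $p<\infty$. Segatti and Zelik [15] obtained a bounded multiplier and $C^{2-\nu}$ regularity for all $\nu>0$. Bounded second derivatives are classical for scalar obstacle problems [9, 6]. Savin and Yu [14] proved them for the elliptic problem of $N$ ordered membranes, see also [16]. We know of no such result for $(\mathbf P_m)$ with general $N$.

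We prove this endpoint regularity with explicit dependence on $N$. Set
$$a=\max_i\sum_j|a_{ij}|,\qquad\kappa=\max_{i,j,l}(a_{il}-a_{jl})\le2a,\qquad \ell_N=1+\frac12+\dots+\frac1{N-1},$$
and let $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. With no smoothness assumption on $\Omega$ or $u_0$, Theorems 2.1 and 3.1 show that $(\mathbf P_m)$ has a unique solution and that almost everywhere
$$\max_{i,j}|\lambda_i-\lambda_j|\le\kappa\ell_N,\qquad|\partial_tu_i|+|D^2u_i|\le C(d)\log N\,\Big(a\log N+\frac1t+\frac1{\rho^2}\Big).$$
In $C^{2,\alpha}$ domains and boxes the second estimate holds up to the boundary. If $A$ is the identity, the constant $\ell_N$ cannot be lowered, and $D^2u$ can be discontinuous. We do not claim that the power of $\log N$ in the second estimate is sharp.

Section 2 treats existence, uniqueness and the multipliers, and Section 3 contains the regularity theory. In Section 4 we drop (2) and prescribe a constant $\lambda$. For that problem we obtain an interior estimate without logarithms. Under conditions on the mesh and the time step, we also obtain global convergence of the algorithm of [3].

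## 2 Existence theory

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. The Neumann Laplacian $\Delta$ is defined by the form $(\nabla v,\nabla w)$ on $H^1(\Omega)$. Its domain $D(\Delta)$ lies in $H^2_{loc}(\Omega)$, and its resolvents $(1-\delta\Delta)^{-1}$ preserve positivity, constants and means. We put $\mathcal H=\partial_t-\Delta$.

A solution of $(\mathbf P_m)$ is required to satisfy
$$u\in C([0,\infty);L^2)\cap H^1_{loc}((0,\infty);L^2),\qquad u(t)\in D(\Delta)\ \text{ for a.e. }t,$$
with multipliers in $L^2_{loc}((0,\infty);L^2)$.

For $\emptyset\ne I\subset\{1,\dots,N\}$, let $\langle\xi\rangle_I$ be the mean of the $\xi_i$ with $i\in I$. We write $\langle\xi\rangle_k$ if $I=\{1,\dots,k\}$, and $\langle\xi\rangle=\langle\xi\rangle_N$. Define the orthogonal projection $P_I$ by $(P_I\xi)_i=\xi_i-\langle\xi\rangle_I$ for $i\in I$ and $(P_I\xi)_i=0$ otherwise.

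Let $\mathcal G$ be the set of $G$-valued $H^1$ functions, and $\mathcal G^m$ the subset of those with mean $m$. Let $\varphi_0$ and $\varphi$ equal $\frac12\|\nabla v\|^2$ on $\mathcal G$ and $\mathcal G^m$ respectively, and $+\infty$ elsewhere in $L^2$. Both functionals are convex and lower semicontinuous.

**Lemma 2.1** *Let $v\in\mathcal G^m$. Then $h\in\partial\varphi(v)$ if and only if $v\in D(\Delta)$ and*
$$h=-\Delta v-\mu-\Lambda\mathbf 1-\lambda$$
*with $\mu,\Lambda\in L^2$, $\lambda\in S$, $\mu\ge0$ and $\mu\cdot v=0$. For $v\in\mathcal G$, the same description with $\lambda=0$ holds for $\partial\varphi_0(v)$.*

*Proof:* Sufficiency follows by testing with $w-v$, where $w\in\mathcal G^m$.

Let $h\in\partial\varphi(v)$. The infimum of $\varphi_0(w)-(h,w)$ over all $w$ with mean $m'$ is a finite convex function of $m'\in G$. It has a subgradient $|\Omega|\lambda\in S$ at the relative interior point $m$. This means that $h+\lambda\in\partial\varphi_0(v)$.

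For $w=(1-\delta\Delta)^{-1}v\in\mathcal G$ we have $v-w=-\delta\Delta w$, and so
$$\delta\|\Delta w\|^2=(\nabla w,\nabla(v-w))\le\varphi_0(v)-\varphi_0(w)\le(h+\lambda,v-w)\le\delta\|h+\lambda\|\,\|\Delta w\|.$$
Letting $\delta\to0$ gives $v\in D(\Delta)$.

Hence $\nu=-\Delta v-h-\lambda$ satisfies $(\nu,w-v)\ge0$ for all $w\in\mathcal G$. Approximation by resolvents extends this to all measurable $w:\Omega\to G$. Therefore $\nu\cdot v=\min_i\nu_i$ a.e., and we take $\Lambda=\min_i\nu_i$ and $\mu=\nu-\Lambda\mathbf 1$. □

The next lemma is a version of the connectedness argument in [3].

**Lemma 2.2** *For $v\in\mathcal G^m$ and $I(x)=\{i:v_i(x)>0\}$, the matrix $\int_\Omega P_{I(x)}dx$ is positive definite on $S$.*

*Proof:* Suppose that $\xi\in S$ and $P_{I(x)}\xi=0$ a.e. Then $\xi\cdot v(x)=\xi_i$ for all $i\in I(x)$. The $H^1$ function $\xi\cdot v$ thus takes finitely many values, so it is constant. Each value $\xi_i$ is taken on a set of positive measure, because $m_i>0$. Hence all $\xi_i$ agree, and $\xi=0$. □

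**Theorem 2.1** *Let $\Omega$ be any bounded domain, and let $u_0:\Omega\to G$ be measurable with mean $m>0$. Then $(\mathbf P_m)$ has a unique solution $(u,\mu,\Lambda,\lambda)$. With $I=\{i:u_i(x,t)>0\}$ and $f=Au+\lambda$, we have a.e.*
$$\mathcal Hu=P_If,\qquad\Lambda=-\langle f\rangle_I,\qquad\mu_i=\langle f\rangle_I-f_i\quad(i\notin I),\tag{3}$$
$$\max_{i,j}|\lambda_i-\lambda_j|\le\kappa\ell_N.\tag{4}$$
*In particular, with $L=\kappa(1+\ell_N)$,*
$$|\mathcal Hu_i|\le L,\qquad0\le\mu_i\le L,\qquad|f_i|,\,|\Lambda|\le a+L.\tag{5}$$

*Proof:* The resolvents show that $u_0$ lies in the $L^2$-closure of $\mathcal G^m$. By [5, Theorem 3.6 and Proposition 3.12], the inclusion
$$\partial_tu+\partial\varphi(u)\ni Au,\qquad u(0)=u_0,$$
has a unique solution in $C([0,\infty);L^2)\cap H^1_{loc}((0,\infty);L^2)$. By Lemma 2.1 the inclusion is equivalent to (1)-(2) holding, for a.e. $t$, with some multipliers.

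Both $\partial_tu_i$ and $\Delta u_i$ vanish a.e. on $\{u_i=0\}$, and $\sum_i\mathcal Hu_i=0$. Summing (1) over $i\in I$ therefore gives $\Lambda=-\langle f\rangle_I$, and the rest of (3) follows. Since $\int_\Omega\mathcal Hu=0$, we obtain
$$\Big(\int_\Omega P_I\,dx\Big)\lambda=-\int_\Omega P_IAu\,dx.$$
By Lemma 2.2 this determines $\lambda(t)$. So all multipliers are unique and measurable.

To prove (4), fix $t$ and number the phases so that $\lambda_1\ge\dots\ge\lambda_N$. We claim that
$$\lambda_{k+1}\ge\langle\lambda\rangle_k-\kappa\qquad(1\le k<N).\tag{6}$$
Suppose this fails for some $k$, and put $J=\{1,\dots,k\}$. The components of $Au$ differ by at most $\kappa$, so $f_j<\langle f\rangle_J$ a.e. for all $j>k$.

Consider a point at which $I'=I\setminus J$ is non-empty. Since $\mu\ge0$, formula (3) gives $f_i\le\langle f\rangle_I$ for $i\notin I$. As $I\cup J$ is the disjoint union of $J$ and $I'$, it follows that
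$$\langle f\rangle_I\ge\langle f\rangle_{I\cup J}>\langle f\rangle_{I'}.$$
Thus
$$\sum_{j>k}\mathcal Hu_j=|I'|\big(\langle f\rangle_{I'}-\langle f\rangle_I\big)<0$$
at such points. They form a set of positive measure, because $m_N>0$. At all other points the sum vanishes. This contradicts $\int_\Omega\mathcal Hu=0$, and (6) is proved.

From (6) we get $\langle\lambda\rangle_{k+1}\ge\langle\lambda\rangle_k-\kappa/(k+1)$. Hence
$$\lambda_N\ge\langle\lambda\rangle_{N-1}-\kappa\ge\lambda_1-\kappa\ell_N,$$
which is (4). The components of $f$ thus differ by at most $L$, and (5) follows from (3) and $\lambda\in S$. □

**Proposition 2.1** *Let $A$ be the identity, so that $\kappa=1$. For every $\Omega$ and $N$, the supremum of $\|\lambda_1-\lambda_N\|_{L^\infty(0,\infty)}$ over all smooth admissible $u_0$ equals $\ell_N$.*

*Proof:* Let $\eta>0$ be small. Put $U_1=\Omega$ and $U_{N+1}=\emptyset$. Choose concentric open balls $U_N\Subset\dots\Subset U_2\Subset\Omega$ such that the sets $E_k=U_k\setminus U_{k+1}$ satisfy $|U_{k+1}|\le\eta|E_k|$.

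Let $\chi_1=1$. For $k\ge2$ choose smooth functions $0\le\chi_k<1$ with $\{\chi_k>0\}=U_k$ and $\int_{E_k}\chi_k\ge(1-\eta)|E_k|$. Then
$$u_{0,k}=\chi_k\prod_{l>k}(1-\chi_l)$$
defines an admissible $u_0$. On $E_k$ its set of positive components is $I_0=\{1,\dots,k\}$.

By Lemma 2.2 there is a unique $\lambda^0\in S$ with $\int_\Omega P_{I_0}(u_0+\lambda^0)=0$. Dividing the $k$-th equation by $|E_k|$ gives
$$\lambda^0_k-\langle\lambda^0\rangle_k+1-\tfrac1k=O\big(\eta(1+|\lambda^0|)\big),\qquad 2\le k\le N.$$
As $\eta\to0$, therefore, $\lambda^0$ tends to the vector $\lambda^*\in S$ determined by $\lambda^*_k=\langle\lambda^*\rangle_{k-1}-1$. This vector satisfies $\lambda_1^*-\lambda^*_N=\ell_N$, and $\lambda^*_j\le\langle\lambda^*\rangle_k-1$ for $j>k$.

For small $\eta$, formula (3) applied to $u_0$ and $\lambda^0$ thus gives $\mu\ge0$. By Lemma 2.1,
$$v_0:=\Delta u_0+P_{I_0}(u_0+\lambda^0)\in u_0-\partial\varphi(u_0).$$
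The function $v_0$ has mean zero, takes values in $S$, and $v_{0,i}=0$ a.e. on $\{u_{0,i}=0\}$. It is therefore orthogonal to every $\mu+\Lambda\mathbf 1+\lambda$ allowed in Lemma 2.1. So $v_0$ is the element of least norm of $u_0-\partial\varphi(u_0)$. By [5, Theorem 3.5] this element is the right derivative of $u$ at $t=0$, that is, $(u(t)-u_0)/t\to v_0$ in $L^2$.

By (5), $u$ is continuous in $\Omega\times[0,\infty)$. Take $\chi\in C_c^\infty(U_N)$ with integral one. For small $t$ all phases are present on its support, so there
$$\mathcal H(u_1-u_N)=u_1-u_N+\lambda_1-\lambda_N.$$
Testing with $\chi$ gives $t^{-1}\int_0^t(\lambda_1-\lambda_N)\to\lambda^0_1-\lambda_N^0$ as $t\to0$. Now let $\eta\to0$ and use (4). □

**Remark 2.1**

i) If $u_0\in H^1$, then [5, Theorem 3.6] gives $u\in H^1(0,T;L^2)\cap L^\infty(0,T;H^1)$ for all $T$, and (5) gives $\Delta u\in L^2(0,T;L^2)$. In convex or $C^{1,1}$ domains $D(\Delta)\subset H^2$, see [10]. Thus Theorem 2.1 contains [3, Theorem 2.2].

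ii) The multipliers of [3] are $\gamma\varepsilon^2$ times ours. In those variables the bounds on the multipliers do not depend on $\varepsilon$.

## 3 Optimal regularity

As in [14], the starting point is the quadratic growth of non-negative functions. In place of an induction on $N$, we follow the smoothed Hessians of all phases through the scales. Tracking quadratic parts across scales is also the method of [1].

Throughout this section, $D$ is a domain whose Neumann heat kernel satisfies, for $0<s\le1$ and $k=0,1,2$,
$$|D_x^kp_s(x,y)|\le C_0s^{-\frac{d+k}2}e^{-\frac{|x-y|^2}{C_0s}},\qquad p_s(x,y)\ge C_0^{-1}s^{-\frac d2}e^{-\frac{C_0|x-y|^2}s}.\tag{7}$$
These bounds hold for $\mathbb R^d$. They also hold for bounded $C^{2,\alpha}$ domains: see [7] for the two-sided bound on $p_s$, from which the derivative bounds follow by local Schauder estimates [12, Chapter IV] on cylinders of size $\sqrt s$. For boxes they follow by taking products. Dilating $D$ by a factor at least one preserves (7) with the same $C_0$.

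We consider bounded continuous functions $v$ on $D\times[-1,0]$ which have bounded $\mathcal Hv$ and satisfy Duhamel's formula for the Neumann semigroup $e^{s\Delta}$. Fix $x_0\in D$ and put
$$Q_r=\{(x,t)\in D\times[-1,0]:|x-x_0|\le r,\ t\ge-r^2\},\qquad q_s(v)=D^2\big[e^{s\Delta}v(\cdot,-s)\big](x_0).$$
Duhamel's formula gives, for $0<s<s'\le1$,
$$q_s(v)=q_{s'}(v)+\int_s^{s'}D^2\big[e^{\theta\Delta}\mathcal Hv(\cdot,-\theta)\big](x_0)\,d\theta.\tag{8}$$

**Lemma 3.1** *Let $0\le v\le1$ and $|\mathcal Hv|\le\nu$ with $\nu\ge1$, and put $v^0=v(x_0,0)$. There are constants $C$ and $c_0\in(0,\frac18]$, depending only on $d$ and $C_0$, such that*

i) *$v\le C(v^0+\nu r^2)$ on $Q_r$ for all $r>0$;*

ii) *$v>0$ on $Q_r$ if $0<\nu r^2\le c_0v^0$;*

iii) *$|q_s(v)|\le C(v^0/s+\nu)$ for $0<s\le1$.*

*Proof:* Let $s=2r^2\le1$, $(x,t)\in Q_r$ and $R\ge2$. Let $X(x,t)$ and $Y(x,t)$ be the integrals of $p_{s+t}(x,y)v(y,-s)$ over $|y-x_0|\le Rr$ and $|y-x_0|>Rr$ respectively. Since $r^2\le s+t\le2r^2$, Duhamel's formula and (7) give
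$$|v-X-Y|\le2\nu r^2,\qquad C_R^{-1}X(x_0,0)\le X(x,t)\le C_RX(x_0,0).\tag{9}$$

For $v^1>v^0$ the number
$$\Theta=\sup_{r>0}\ \sup_{Q_r}\frac{v}{v^1+\nu r^2}$$
is finite. If $|y-x_0|=zr$ with $z>R$, then $(y,-s)\in Q_{zr}$ and $|x-y|\ge zr/2$. Hence
$$v(y,-s)\le\Theta z^2(v^1+\nu r^2),\qquad p_{s+t}(x,y)\le C_0r^{-d}e^{-z^2/(8C_0)}.$$
It follows that
$$Y\le\epsilon(R)\,\Theta\,(v^1+\nu r^2),\qquad\text{where }\epsilon(R)\to0\text{ as }R\to\infty.\tag{10}$$

Choose $R$ with $\epsilon(R)\le\frac12$. By (9), $X(x_0,0)\le v^0+2\nu r^2$. For $r^2\ge\frac12$ we simply have $v\le2\nu r^2$. Together these bounds give $\Theta\le C+\Theta/2$. Letting $v^1\downarrow v^0$ proves i).

Now let $0<\nu r^2\le v^0/8$. By (10) and the bound on $\Theta$, we can choose $R$ so that $Y\le v^0/4$. Then (9) gives $X(x_0,0)\ge v^0/2$, and hence
$$v\ge \frac{v^0}{2C_R}-2\nu r^2\quad\text{on }Q_r.$$
This proves ii).

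Finally, i) gives $v(y,-s)\le C(v^0+\nu s+\nu|y-x_0|^2)$. Integrating against $|D^2_xp_s(x_0,y)|$ proves iii). □

**Proposition 3.1** *Let $v_1,\dots,v_N\ge0$ and $\zeta=\sum_iv_i\le1$. Assume that either $\zeta\equiv1$, or $D=\mathbb R^d$ and $\zeta$ is independent of $t$ with $|D^2\zeta|\le K$. Suppose that a.e.*
$$\mathcal Hv_i=g_i+\Lambda+\mu_i,\qquad\mu_iv_i=0,\qquad|\Lambda|,\ |\mu_i|,\ \|g_i(\cdot,t)\|_{C^{0,1/2}(D)}\le K,$$
*where $K\ge1$. Then $\|D^2v_i(\cdot,0)\|_{L^\infty(D)}\le C(d,C_0,K)\log N$ for all $i$.*

*Proof:* As $s\to0$, $e^{s\Delta}v_i(\cdot,-s)$ converges uniformly to $v_i(\cdot,0)$. So it suffices to prove $|q_s(v_i)|\le C\log N$ for all $x_0$ and $0<s\le1$.

Put $s_i=c_0v_i(x_0,0)/(3K)$, and number the phases so that $s_1\ge\dots\ge s_N$. Lemma 3.1 iii) gives
$$|q_s(v_i)|\le C\qquad\text{for }s\ge s_i.$$
We may therefore assume $s_1>0$.

*Step 1: reduction to a single function.* Define
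$$\pi(s)=\int_s^1D^2\big[e^{\theta\Delta}\Lambda(\cdot,-\theta)\big](x_0)\,d\theta.$$
By (7),
$$|\pi(s)-\pi(s')|\le C|\log(s/s')|.\tag{11}$$

Apply (8) to $v_i$ with $s'=s_i$. Since $e^{\theta\Delta}1=1$, the contribution of $g_i$ to the integrand is at most $C\theta^{-3/4}$. By Lemma 3.1 ii), $\mu_i=0$ on $Q_{\sqrt{s_i}}$, so its contribution is at most $C\theta^{-1}e^{-s_i/(2C_0\theta)}$. Both integrals over $(0,s_i)$ are bounded. Hence
$$|q_s(v_i)-\pi(s)+\pi(s_i)|\le C\qquad\text{for }0<s\le s_i.\tag{12}$$
It remains to bound the oscillation of $\pi$ on $(0,s_1]$ by $C\log N$.

*Step 2: the sum constraint.* For $0<s\le s_1$ let
$$k(s)=\#\{i:s_i\ge s\},\qquad n(s)=\sum_i\min\{1,s_i/s\}.$$
Fix $s$, write $k=k(s)$, and consider
$$W=\sum_{i>k}v_i=\zeta-\sum_{i\le k}v_i.$$
The first expression gives $0\le W\le1$ and $W(x_0,0)\le Cs\,n(s)$. The second gives $|\mathcal HW|\le Ck$, however many phases enter $W$. Lemma 3.1 iii) now yields $|q_s(W)|\le Cn(s)$.

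As $|q_s(\zeta)|\le C$, summing (12) over $i\le k$ gives
$$\Big|\pi(s)-\frac1{k(s)}\sum_{i\le k(s)}\pi(s_i)\Big|\le C\,\frac{n(s)}{k(s)}.\tag{13}$$

Call $s\in(0,s_1]$ good if $n(s)\le2k(s)$, and let $\mathcal B$ be the set of the remaining $s$. The function $n$ is locally Lipschitz and non-increasing, with $1\le n\le N$ and $-sn'=n-k$ a.e. On $\mathcal B$ this gives $-s(\log n)'\ge\frac12$. Consequently
$$\int_{\mathcal B}\frac{ds}s\le2\log N.\tag{14}$$

*Step 3: doubling the number of phases.* Let
$$M(s)=\max_{s\le\theta\le s_1}|\pi(\theta)-\pi(s_1)|.$$
Suppose that $0<s<s'\le s_1$ and $k\le2k(s')$ on $(s,s']$. We claim that
$$M(s)\le M(s')+C+C\int_{\mathcal B\cap(s,s')}\frac{d\theta}\theta.\tag{15}$$

Let $\theta\in(s,s']$ be good. At least half of the indices $i\le k(\theta)$ satisfy $s_i\ge s'$, and all of them satisfy $s_i\ge s$. Since $M(s')\le M(s)$, estimate (13) gives
$$|\pi(\theta)-\pi(s_1)|\le\tfrac12M(s')+\tfrac12M(s)+C.\tag{16}$$
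This bound also holds trivially for $\theta\in[s',s_1]$.

For an arbitrary $\theta\in[s,s']$, let $\theta'$ be the infimum of the set consisting of $s'$ and the good points of $(\theta,s']$. By continuity (16) holds at $\theta'$, and $(\theta,\theta')\subset\mathcal B$. By (11), estimate (16) therefore holds at $\theta$ once $C\int_{\mathcal B\cap(s,s')}d\theta/\theta$ is added to the right-hand side. Taking the maximum over $\theta$ and absorbing $\frac12M(s)$ proves (15).

Put $t_j=s_{2^j}$, with $t_j=0$ if $2^j>N$. On $(t_{j+1},t_j]$ we have $k<2^{j+1}\le2k(t_j)$. Every $s\in(0,s_1]$ is thus reached from $t_0=s_1$ by at most $1+\log_2N$ applications of (15) on non-overlapping intervals. Since $M(s_1)=0$, estimate (14) gives $M(s)\le C\log N$. □

**Theorem 3.1** *Let $u$ be the solution of Theorem 2.1. Then, for all $i$ and a.e. in $\Omega\times(0,\infty)$,*
$$|\partial_tu_i|+|D^2u_i|\le C(d)\log N\,\Big(a\log N+\frac1t+\frac1{\rho(x)^2}\Big).\tag{17}$$
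*If $\Omega$ is a box or $\partial\Omega\in C^{2,\alpha}$ for some $\alpha\in(0,1)$, then also*
$$|\partial_tu_i|+|D^2u_i|\le C(\Omega)\log N\,\Big(a\log N+\frac1t+1\Big).\tag{18}$$

*Proof:* We have $|\partial_tu_i|\le|\Delta u_i|+L$ and $a+L\le Ca\log N$. So it suffices to bound $D^2u_i(\cdot,t_0)$ for $t_0>0$.

For (18), let $r^{-2}=a+L+2/t_0+1$ and $D=r^{-1}\Omega$, and put
$$v(x,t)=u(rx,t_0+r^2t),\qquad -2\le t\le0.$$
We regard $f$, $\Lambda$ and $\mu$ as functions of the new variables. Then
$$\mathcal Hv_i=r^2(f_i+\Lambda+\mu_i).$$
By (5), the left-hand side and each of the three terms are bounded by one. Duhamel's formula and (7) give $|\nabla v_i|\le C$ for $t\ge-1$.

Points $x,y\in D$ can be joined in $D$ by a path of length at most $C(\Omega)|x-y|$. Hence $v_i(\cdot,t)$ is bounded in $C^{0,1/2}(D)$. The same is true of $g_i=r^2f_i$, because $r^2a\le1$ and $\lambda$ does not depend on $x$. No regularity of $\lambda$ in time is needed here. Proposition 3.1 gives $|D^2v_i(\cdot,0)|\le C\log N$, and scaling back proves (18).

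For (17), fix $x_1\in\Omega$, let $r^{-2}=a+L+2/t_0+9/\rho(x_1)^2$, and put $v(x,t)=u(x_1+rx,t_0+r^2t)$. Then $|v_i|\le1$ and $|\mathcal Hv_i|\le1$ on $B_3\times(-2,0]$. Interior estimates bound $v_i(\cdot,t)$ in $C^{1,1/2}(B_2)$ for $t\ge-1$ by a dimensional constant.

Choose $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$. On $\mathbb R^d$ we have
$$\mathcal H(\zeta v_i)=\big[r^2\zeta f_i-2\nabla\zeta\cdot\nabla v_i-v_i\Delta\zeta\big]+r^2\zeta\Lambda+r^2\zeta\mu_i.$$
Proposition 3.1 applies to the functions $\zeta v_i$ with $K=K(d)$. It gives $|D^2u_i(\cdot,t_0)|\le Cr^{-2}\log N$ on $B_r(x_1)$. On this ball $\rho$ is comparable to $\rho(x_1)$, and (17) follows. □

**Remark 3.1** The regularity is optimal for every $N$. Let $A$ be the identity and $\Omega=(0,2\pi N)\times(0,1)^{d-1}$. Let $\vartheta(s)=\frac12(1+\sin s)$ for $|s|\le\pi/2$, extended continuously by constants. Put $\vartheta_0=1$, $\vartheta_N=0$ and $\vartheta_k(x)=\vartheta(x_1-2\pi k)$ for $0<k<N$. Then $u_k=\vartheta_{k-1}-\vartheta_k$ is a stationary solution, with
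$$\lambda=0,\qquad\Lambda=-1/|I|,\qquad\mu_i=1/|I|\quad(i\notin I).$$
Each of $D^2u$, $\mu$ and $\Lambda$ has jumps.

## 4 A monotone reformulation

In this section we drop (2) and prescribe a constant $\lambda\in S$. We call this problem $(\mathbf P_\lambda)$. The local Allen-Cahn system is the case $\lambda=0$. Existence, uniqueness and (3) follow as in Theorem 2.1, with $\varphi_0$ in place of $\varphi$.

### 4.1 Notation

Let $P\xi=\xi-\langle\xi\rangle\mathbf 1$, and define
$$\sigma=-N\min_{i,j}(PAP)_{ij}\ge0,\qquad B=PAP+\frac\sigma N\mathbf 1\mathbf 1^T,\qquad b=\frac1NPA\mathbf 1.$$
The matrix $B$ is symmetric, its entries are non-negative, and its row sums equal $\sigma$. If $A$ is the identity, then so is $B$, and $a=\sigma=1$.

For $w\in\mathbb R^N$ put $U(w)=Pw+\frac1N\mathbf 1$. Then
$$Bw+b=PA\,U(w)+\sigma\langle w\rangle\mathbf 1.\tag{19}$$
The idea is to write $u=U(w)$ and to absorb $\Lambda$ into the equation for $\langle w\rangle$. This turns $(\mathbf P_\lambda)$ into
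$$\min\Big\{\mathcal Hw_i-(Bw)_i-b_i-\lambda_i,\ \ w_i-\langle w\rangle+\tfrac1N\Big\}=0,\qquad i=1,\dots,N.$$
In each equation the other components enter with non-positive coefficients. This is an optimal switching system with randomised transitions, of the type studied in [2]. We use a penalised and a discrete version of it.

### 4.2 Estimates independent of the number of phases

The following proof adapts Bernstein's method for penalised switching systems, see [8].

**Theorem 4.1** *Let $u$ solve $(\mathbf P_\lambda)$ on any bounded domain. Then a.e.*
$$|\partial_tu_i|+|D^2u_i|\le C(d)\Big(a+\sigma+|\lambda|_\infty+\frac1t+\frac1{\rho(x)^2}\Big).$$

*Proof:* Rescale as in the proof of (17), now with $r^{-2}=a+\sigma+|\lambda|_\infty+2/t_0+9/\rho(x_1)^2$. We may then assume that $a,\sigma,|\lambda|_\infty\le1$, that $B_3\subset\Omega$, and that $u$ is defined for $-2\le t\le0$. We must bound the derivatives on $B_1\times[-\frac12,0]$.

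*Step 1: penalisation.* Let $0<\delta\le1/(4N)$ and $\beta(s)=\max\{-s,0\}/\delta$. Let $w$ be the bounded solution of the Neumann problem
$$\mathcal Hw_i=(Bw)_i+b_i+\lambda_i+\beta(U_i(w)),\qquad w(-2)=u(-2).\tag{20}$$
Put $\tilde u=U(w)$, $\tilde\mu_i=\beta(\tilde u_i)$, $g=PA\tilde u+\lambda$ and $F=\max_i\sup|g_i|$. By (19),
$$\mathcal H\tilde u_i=g_i+\tilde\mu_i-\langle\tilde\mu\rangle,\qquad\mathcal H\langle w\rangle=\sigma\langle w\rangle+\langle\tilde\mu\rangle.$$

The function $Y=\sum_i\max\{-\tilde u_i,0\}=N\delta\langle\tilde\mu\rangle$ vanishes initially. Kato's inequality and $\sum_i\mathcal H\tilde u_i=0$ give
$$\mathcal HY\le-\sum_{\tilde u_i<0}\mathcal H\tilde u_i=\sum_{\tilde u_j\ge0}\big(g_j-\langle\tilde\mu\rangle\big).$$
The weak maximum principle yields $\langle\tilde\mu\rangle\le F$. Then $\mathcal H\tilde u_i\ge\tilde\mu_i-2F$, and the same principle yields $\tilde\mu_i\le2F$.

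Moreover $|\tilde u_i|\le1+Y\le1+N\delta F$. This gives $F\le3+2N\delta F$, so $F\le6$. Consequently $|w_i|$ and $|\mathcal Hw_i|$ are bounded by an absolute constant.

We also have
$$(\tilde\mu-\mu)\cdot(\tilde u-u)\le-\mu\cdot\tilde u\le CN\delta.$$
Testing the difference of the equations with $\tilde u-u$ and using Grönwall's inequality shows that $\tilde u\to u$ in $L^2$ as $\delta\to0$. It therefore suffices to bound the derivatives of $w$ uniformly in $\delta$.

For fixed $\delta$, replace $\beta$ by a mollification. This is smooth, convex and non-increasing. As the mollification parameter tends to zero, the corresponding $w$ and $\mathcal Hw$ converge uniformly. We may thus assume that $\beta$ is smooth, keeping absolute bounds for $|w_i|$ and $|\mathcal Hw_i|$. Then $w$ is smooth in the interior, and $|\nabla w_i|\le C(d)$ on $B_2\times[-1,0]$.

*Step 2: the maximum principle.* Define
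$$(\mathcal Lz)_i=\mathcal Hz_i+\sum_jq_{ij}(z_i-z_j),\qquad q_{ij}=B_{ij}-\tfrac1N\beta'(\tilde u_i)\ge0.$$
Differentiating (20) gives, for every unit vector $e$,
$$\mathcal L\partial_ew=\sigma\partial_ew,\qquad\mathcal L\partial_tw=\sigma\partial_tw,\qquad\mathcal L\partial_{ee}w\ge\sigma\partial_{ee}w.$$
The last relation uses $\beta''\ge0$.

Let $z$ be either $\partial_tw$ or $-\partial_{ee}w$. In both cases
$$\mathcal Lz\le\sigma z,\qquad |z_i|\le C(1+|D^2w_i|).$$
Choose a smooth $0\le\eta\le1$ which equals one on $B_1\times[-\frac12,0]$ and vanishes near the parabolic boundary of $B_2\times(-1,0]$. Set
$$Z_i=\eta^2(z_i)_+^2+K|\nabla w_i|^2,$$
and consider a maximum of $Z$ over $(x,t)\in\overline{B_2}\times[-1,0]$ and $i$.

If $\eta z_i\le0$ at this maximum, then $Z\le CK$. Otherwise $(\mathcal LZ)_i\ge0$ there. For convex $\Phi$ we have
$$\sum_jq_{ij}\big(\Phi(z_i)-\Phi(z_j)\big)\le\Phi'(z_i)\sum_jq_{ij}(z_i-z_j).$$
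Applying this to both terms of $Z$, we obtain
$$\begin{aligned}0&\le\eta^2(2z_i^2-2|\nabla z_i|^2)+z_i^2\,\mathcal H(\eta^2)+8\eta z_i|\nabla\eta||\nabla z_i|+2K(|\nabla w_i|^2-|D^2w_i|^2)\\&\le C_1(1+|D^2w_i|^2)+2K(C-|D^2w_i|^2),\end{aligned}$$
where $C_1=C_1(d)$. With $K=C_1$ it follows that $|D^2w_i|\le C$ at the maximum. Hence $Z\le C$ in both cases.

On $B_1\times[-\frac12,0]$ we conclude that $\partial_{ee}w_i\ge-C$ for all $e$, and that $\Delta w_i=\partial_tw_i-\mathcal Hw_i\le C$. These two bounds give $|D^2w_i|\le C$, and then $|\partial_tw_i|\le C$. □

### 4.3 Convergence of the primal-dual active set method

As in [3], we use the implicit Euler method with step $\tau$ and linear finite elements with mass lumping. Let $\mathcal J$ be the set of nodes, $(s_{jl})$ the stiffness matrix and $M_j$ the lumped masses. Put
$$-\Delta_hv(j)=M_j^{-1}\sum_ls_{jl}v(l).$$
Given $u^{old}:\mathcal J\to G$, one time step for $(\mathbf P_\lambda)$ consists of
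$$\tau^{-1}(u-u^{old})-\Delta_hu=Au+\lambda+\mu+\Lambda\mathbf 1,\qquad u\cdot\mathbf 1=1,\tag{21}$$
$$\min\{u_i(j),\mu_i(j)\}=0\qquad\text{for all }i,j.\tag{22}$$
Call sets $\mathcal A_1,\dots,\mathcal A_N\subset\mathcal J$ admissible if no node lies in all of them. Without volume constraints, the algorithm (PDAS-I) of [3] takes the following form, where $c>0$.

1. Solve (21) for $(u^k,\mu^k,\Lambda^k)$, with $u_i^k=0$ on $\mathcal A^k_i$ and $\mu_i^k=0$ outside $\mathcal A_i^k$.
2. Set $\mathcal A_i^{k+1}=\{j:cu_i^k(j)-\mu_i^k(j)<0\}$. Stop if no set has changed, and otherwise repeat.

In [3, Theorem 4.2] local convergence is proved, with volume constraints. For scalar one-sided problems with M-matrices, global monotone convergence is known [11], and the method coincides with Howard's policy iteration [4]. In the variable $w$ that argument extends to the Gibbs simplex.

**Theorem 4.2** *Assume that $s_{jl}\le0$ for $j\ne l$ and that $\tau\sigma<1$. For all admissible initial sets the algorithm is well defined. It stops after finitely many steps at the unique solution $u^*$ of (21)-(22). With $\omega=\tau\max_js_{jj}/M_j$,*
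$$|u^k-u^*|_\infty\le\frac{3+\omega+2\tau(a+|\lambda|_\infty)}{1-\tau\sigma}\Big(1-\frac{1-\tau\sigma}{N(1+\omega)}\Big)^{\lfloor k/2\rfloor}.$$

*Proof:* Put $\mathbf L=\tau^{-1}-\Delta_h-B$, acting on functions $w:\mathcal J\to\mathbb R^N$. Its off-diagonal entries are non-positive, its row sums equal $\alpha=\tau^{-1}-\sigma>0$, and its diagonal entries are at most $\Gamma=(1+\omega)/\tau$. Let
$$y=\tau^{-1}u^{old}+b+\lambda,\qquad R(w)=\mathbf Lw-y.$$
For scalar $\phi$ we have $\mathbf L(\phi\mathbf 1)=(\alpha\phi-\Delta_h\phi)\mathbf 1$, and $\alpha-\Delta_h$ is invertible. By (19), the map $w\mapsto(U(w),R(w))$ is therefore a bijection onto the pairs $(u,\mu)$ which solve (21) for some $\Lambda$.

*Step 1: comparison.* For admissible sets $\mathcal A$, let $(T_{\mathcal A}z)_i(j)$ equal $(Pz)_i(j)$ if $j\in\mathcal A_i$, and $(\mathbf Lz)_i(j)$ otherwise. We claim that $T_{\mathcal A}z\ge0$ implies $z\ge0$.

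Suppose that $z$ has a negative minimum $z_i(j)$. If $j\in\mathcal A_i$, then $z_i(j)\ge\langle z(j)\rangle$, so all components of $z(j)$ agree. By admissibility we may thus assume $j\notin\mathcal A_i$. But then $(\mathbf Lz)_i(j)\le\alpha z_i(j)<0$, a contradiction.

In particular $T_{\mathcal A}$ is invertible, so each linear problem of the algorithm has a unique solution $w^k$. At every node some $u_i^k$ is positive, and there $\mu_i^k=0$. Hence the new sets are again admissible. The comparison also shows that every $w$ with $U(w)\ge0$ and $R(w)\ge0$ satisfies $w\ge w^k$.

*Step 2: termination.* At each $(i,j)$ one of $u^k_i(j)$ and $\mu^k_i(j)$ vanishes. The update rule therefore gives $u_i^k\le0$ on $\mathcal A_i^{k+1}$ and $\mu_i^k\le0$ outside $\mathcal A_i^{k+1}$. By Step 1,
$$z^k:=w^{k+1}-w^k\ge0.$$
There are only finitely many possible iterates, so $z^k=0$ for some $k$. The sets then repeat, and the algorithm stops.

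When the sets repeat, (22) holds, so the last iterate $w^*$ is a solution. Every solution is the first iterate for the admissible sets $\{u_i=0\}$. By Step 1 any two solutions dominate each other, which proves uniqueness.

*Step 3: the rate.* If $u_i^k(j)<0$, then $j\in\mathcal A_i^{k+1}$ and $(Pz^k)_i(j)=-u^k_i(j)$. If $\mu_i^k(j)<0$, then $j\notin\mathcal A_i^{k+1}$ and $(\mathbf Lz^k)_i(j)=-\mu^k_i(j)$. As $z^k\ge0$, in all entries we obtain
$$z^k\ge-u^k,\qquad z^k\ge-\mu^k/\Gamma.$$
Let $e^k=w^*-w^k\ge0$ and $E_k=\max e^k$. The sequence $E_k$ is non-increasing, and the last two inequalities give
$$\begin{aligned}e_i^{k+1}(j)&\le\big(e^k-\Gamma^{-1}\mathbf Le^k\big)_i(j)\le(1-\alpha/\Gamma)E_k&&\text{if }\mu_i^*(j)=0,\\ e_i^{k+1}(j)&\le\langle e^k(j)\rangle&&\text{if }u_i^*(j)=0.\end{aligned}$$
At each node the first case occurs for at least one $i$. Hence $\langle e^{k+1}(j)\rangle\le(1-\frac{\alpha}{N\Gamma})E_k$, and therefore
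$$E_{k+2}\le\Big(1-\frac\alpha{N\Gamma}\Big)E_k.$$

It remains to bound $E_0$. Comparison with a constant gives $w^*\le|y|_\infty/\alpha$. Let $\xi(j)$ be a vertex of $G$ whose non-zero component $i$ satisfies $j\notin\mathcal A_i^0$, and put
$$\underline w=\xi-\alpha^{-1}(\Gamma+|y|_\infty)\mathbf 1.$$
Then $U_i(\underline w)=0$ on $\mathcal A_i^0$ and $R(\underline w)\le0$, so $w^0\ge\underline w$. Thus $E_0\le(\Gamma+2|y|_\infty)/\alpha$. The assertion follows from $|y|_\infty\le\tau^{-1}+a+|\lambda|_\infty$ and $|u^k-u^*|_\infty\le E_k$. □

**Remark 4.1**

i) If the matrix $A$ of the original energy is the identity, the condition $\tau\sigma<1$ reads $\tau<\varepsilon^2/\gamma$ in the original variables. This is the restriction of [3, Theorem 4.2].

ii) On shape regular meshes $\omega\le C\tau/h_{min}^2$, where $h_{min}$ is the smallest element diameter. Under the assumptions of Theorem 4.2, with $\tau\le Ch_{min}^2$ and $\tau\sigma\le\frac12$, the number of iterations needed to reach a given accuracy is therefore bounded independently of the mesh. In this regime [3, Table 1] reports stable iteration counts.

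iii) Theorems 4.1 and 4.2 require a prescribed constant $\lambda$. They do not cover the evolution with volume constraints, to which Theorems 2.1 and 3.1 apply.
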